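\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{combelow}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{microtype}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Universal Approximation in Spiking Neural Networks with Alpha Synaptic Function: A Proof by Inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A spiking neuron can represent a real number by the time at which it fires.
Com\cb{s}a et al.\ showed that networks of such neurons, with alpha synaptic
function and two hidden layers, uniformly approximate every continuous function
from $[0,1]^n$ to $(2+2/\tau,\infty)$, where $\tau$ is the decay constant. They
also bounded the number of neurons needed for a Lipschitz function. We give a
simpler proof of both statements. Each candidate output time is supplied by a
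pulse, and the inputs serve only to veto the wrong candidates. The argument
rests on a one-line inequality for the alpha function and uses just two nonzero
weight values, neither of which needs fine tuning. It also extends the theorem
to functions with values in $[1,\infty)$, the largest half-line that causality
allows.
\end{abstract}

\section{Introduction}

Neurons in the brain communicate through spikes, and the moment at which a spike
occurs can carry information. Artificial networks with temporal coding adopt
this principle: their inputs and outputs are spike times. A basic question about
such a model is which functions it can approximate. The answer depends on the
synaptic function, which describes how an incoming spike changes the membrane
potential.

Much of the theory concerns synaptic functions with a linear segment.
Maass~\cite{Maass1997} used such a segment to simulate conventional neural
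networks and thereby inherit their universality. For linearly rising potentials,
Stanojevic et al.~\cite{Stanojevic2023} gave an exact simulation of ReLU
networks, and Neuman et al.~\cite{Neuman2025} proved universality with positive
weights and affine encoders and decoders. Recent work studies the geometry of
linear-response networks~\cite{Singh2026} and transfers approximation bounds
between single-spike and multi-spike models~\cite{Dold2026}. In discrete time,
universality has been proved by dividing the domain into
boxes~\cite{Nguyen2025}.

The alpha function $te^{-\tau t}$ has no linear segment. For this model, the
universal approximation theorem is due to Com\cb{s}a et
al.~\cite[Theorem~1]{Comsa2019}; see also the survey~\cite{Fono2025}. Theirs is
the only proof of it that we know. It divides the domain into small boxes, each
defined by $2n$ inequalities. For each inequality, a neuron spikes at a
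prescribed late time if the inequality holds. A second neuron detects the
coincidence of these $2n$ spikes, and fires at a time close to the value of the
target function on the box. Most of the work goes into timing these spikes.

A different way of computing with spikes is to suppress them. Inhibition acts as
a veto already in the neurons of McCulloch and Pitts~\cite{McCulloch1943}. In
race logic~\cite{Madhavan2014, Tzimpragos2019} and in Smith's space-time
algebra~\cite{Smith2020}, taking the first of several events and blocking an
event by an earlier one are idealised primitive operations. Tzimpragos et
al.~\cite{Tzimpragos2019} use blocking to compare inputs with the thresholds of
a decision tree. Smith composes two blocking operations to pass an event exactly
when a non-strict inequality holds~\cite[Section~3, identity~21]{Smith2020}.

Here we combine these primitives with the boxes and the first-spike output
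neuron of~\cite{Comsa2019}. We show that an alpha neuron implements both
primitives up to an arbitrarily small delay. We then let the first layer report
the inequalities that \emph{fail}. Its spikes only silence other neurons, so
their precise times do not matter, and the timing analysis is no longer needed.
The proof uses no outside result beyond uniform continuity.

\section{Methods}

\subsection{Temporal coding}

We work in the model of~\cite{Comsa2019}. The network is feedforward, has no
synaptic delays, and each neuron spikes at most once. A neuron that never spikes
is called \emph{silent} and has spike time $\infty$. A point $x\in[0,1]^n$ is
presented as $n$ input spikes at times $x_1,\dots,x_n$. The network computes the
spike time $g(x)$ of its single output neuron.

\subsection{Alpha activation function}

Fix a decay constant $\tau>0$ and a threshold $\theta>0$, and write
\[
\alpha(s)=s_+\,e^{-\tau s},\qquad s_+=\max\{s,0\}.
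\]
A neuron that receives spikes at times $t_j$ through weights $w_j$ has potential
\[
V(t)=\sum_j w_j\,\alpha(t-t_j),
\]
to which silent neurons contribute nothing. It spikes at time
$\inf\{t:V(t)\ge\theta\}$. Everything below also holds if a spike requires
$V(t)>\theta$.

\subsection{Synchronisation pulses}

A \emph{pulse} spikes at a chosen time $t\ge0$ that does not depend on $x$, and
may be connected to any non-input neuron. All spike times in the network are
therefore non-negative. Absent connections have weight zero.

By the number of neurons we mean the number of hidden and output neurons, and we
say explicitly when pulses are counted too. Hidden layers may be empty. We use
this only in the neuron count for nearly constant functions, where the bound
of~\cite{Comsa2019} can be as small as $1$ (see Appendix~\ref{apx:small}).

\section{Results}

\subsection{Excitation and inhibition}

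Given $\delta,T>0$, put $w=2\theta/\alpha(\delta)$. Every connection that we use
is either \emph{excitatory}, with weight $w$, or \emph{inhibitory}, with weight
$-we^{\tau T}$.

\begin{lemma}\label{lem:race}
Let $p,q\in[0,\infty]$ be the times of the first excitatory and the first
inhibitory spike that a neuron receives.
\begin{itemize}
\item[(a)] The neuron does not spike before time $p$.
\item[(b)] If $p<\infty$ and $p+\delta\le q$, it spikes by time $p+\delta$.
\item[(c)] If it has only one excitatory input and $q\le p\le T$, it is silent.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Before time $p$, no term of $V$ is positive.

(b) At time $p+\delta$ all inhibitory terms are still zero, so
$V(p+\delta)\ge w\alpha(\delta)=2\theta$.

(c) Since $0\le p-q\le T$, for every $t$ we have
\begin{equation}\label{eq:dom}
\alpha(t-p)\le (t-q)_+\,e^{-\tau(t-p)}\le e^{\tau T}\alpha(t-q).
\end{equation}
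Hence $V(t)\le w\alpha(t-p)-we^{\tau T}\alpha(t-q)\le0$.
\end{proof}

\subsection{Universal approximation}

\begin{theorem}\label{thm:main}
Let $f:[0,1]^n\to[1,\infty)$ be continuous and let $\epsilon>0$. Some network
with two hidden layers and decay constant $\tau$ satisfies
$|f(x)-g(x)|<\epsilon$ for all $x\in[0,1]^n$.

If $f$ is $K$-Lipschitz in the Euclidean norm, the network can be chosen with at
most
\[
N=(3K\sqrt n\,\epsilon^{-1})^n(4n+3)+1
\]
neurons. Whenever $N\ge2$, this bound holds with the pulses counted too.
\end{theorem}

\begin{proof}
By uniform continuity, there is an integer $m\ge1$ such that
\begin{equation}\label{eq:omega}
\omega:=\max\bigl\{|f(x)-f(y)|:\|x-y\|_\infty\le 1/m\bigr\}<\epsilon .
\end{equation}
Choose $0<\delta\le\frac1{2m}$ with $\omega+2\delta<\epsilon$, and let
$T=\max f\ge1$.

Divide $[0,1]^n$ into $m^n$ closed boxes of side $1/m$. A box
$\prod_i[a_i,b_i]$ is defined by the $2n$ inequalities $a_i\le x_i$ and
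$x_i\le b_i$. Give it pulses at the times $a_i$ and $b_i$, so that each of these
inequalities has the form $u\le v$ for two spike times $u,v\in[0,1]$. The
network is as follows.
\begin{itemize}
\item \emph{First hidden layer.} Each inequality $u\le v$ of each box has a
  \emph{guard} neuron, inhibited by the spike at $u$ and excited by the spike
  at $v$.
\item \emph{Second hidden layer.} Each box has a \emph{box neuron}, inhibited by
  its $2n$ guards and excited by a pulse at time $f(c)$, where $c$ is the centre
  of the box.
\item \emph{Output.} The output neuron is excited by all box neurons.
\end{itemize}
Fix an input $x$. The letters (a), (b) and (c) refer to Lemma~\ref{lem:race}.

\emph{The output is not late.} Take a box containing $x$, with centre $c$. All
its inequalities hold, so its guards are silent by (c). Applying (b) to its box
neuron and then to the output neuron gives
\[
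g(x)\le f(c)+2\delta\le f(x)+\omega+2\delta<f(x)+\epsilon .
\]

\emph{The output is not early.} Take any box whose centre satisfies
$\|x-c\|_\infty>1/m$. One of its inequalities $u\le v$ fails by more than
$\frac1{2m}$, so $v+\delta\le u$. By (b), the corresponding guard spikes by time
$u\le1\le f(c)$, and by (c) the box neuron is silent. Thus only box neurons with
$\|x-c\|_\infty\le1/m$ can spike, and these have $f(c)\ge f(x)-\omega$. Applying
(a) to them and then to the output neuron gives
\[
g(x)\ge f(x)-\omega>f(x)-\epsilon .
\]

\emph{Size.} Each box uses $2n+1$ neurons and $2n+1$ pulses, so the total,
pulses included, is $(4n+2)m^n+1$. If $f$ is $K$-Lipschitz, put
$r=K\sqrt n/\epsilon$ and take $m=\lfloor r\rfloor+1$. Then
$\omega\le K\sqrt n/m<\epsilon$, as Eq.~\ref{eq:omega} requires. If $r\ge1/3$,
then $m\le\max\{1,2r\}\le3r$, and the total is at most $N$.

If $r<1/3$, then $|f(x)-f(0)|<\epsilon/3$ everywhere. In this case, leave the
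hidden layers empty, take $\delta=\epsilon/6$, and excite the output neuron by a
pulse at time $f(0)$. By (a) and (b), $f(0)\le g(x)\le f(0)+\delta$, so one
neuron and one pulse suffice.
\end{proof}

Since $(2+2/\tau,\infty)\subset[1,\infty)$, this contains the theorem
of~\cite{Comsa2019}. Its authors point out that causality forces some lower
bound on the values of $f$. In Appendix~\ref{apx:causal} we check that $1$ is
the best such bound.

\section{Discussion}

In this paper, we derived universal approximation for alpha neurons from a
single lemma about a race between excitation and inhibition. In the original
construction~\cite{Comsa2019}, the spikes which report that $x$ lies in a box
must also carry the value of $f$ on that box. Here the value comes directly from
a pulse, and membership of the box is reported by silence.

This separation removes the three technical steps of the original proof. The
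first is a case analysis of the sign of a difference of two alpha functions,
which stores the outcome of a comparison until a late time. The second is a pair
of pulses tuned to bring the potential exactly to the threshold, which turns
that sign into a timed spike. The third is a coincidence detector, which must
distinguish $2n$ nearly simultaneous spikes from $2n-1$ and respond within a
narrow window, with the tolerance of one layer chosen in terms of the next. In
their place we use Eq.~\ref{eq:dom} and one tolerance $\delta$. We never need to
decide what a guard does when its inequality fails by less than $\delta$,
because the value offered by that box is then accurate anyway. Unlike proofs by
simulation~\cite{Maass1997, Stanojevic2023, Neuman2025}, the argument needs
neither a linear response nor an approximation theorem for conventional
networks.

The proof also uses little about the shape of the synaptic function. It applies
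unchanged to $h(s)e^{-\tau s}$ whenever $\tau\ge0$ and $h$ is continuous,
non-decreasing, zero for $s\le0$ and positive for $s>0$. This covers the linear
ramp and the difference of two exponentials. One limitation is that the
inhibitory weight grows exponentially with $\tau\max f$, since an early veto
must outlast the decay of the potential. Like the original theorem,
Theorem~\ref{thm:main} places no bound on the weights and says nothing about
finding them by training.

\appendix
\section{Appendix}

The following two observations show that the side conditions in
Theorem~\ref{thm:main} cannot be dropped. Neither is used in its proof.

\subsection{Very small networks}\label{apx:small}

The bound $N$ tends to $1$ as $K\to0$, a degenerate case that~\cite{Comsa2019}
does not discuss. If pulses are counted and $N<2$, the network consists of the
inputs and the output neuron alone. At $x=0$ the output potential is then a
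multiple of $\alpha(t)$, so the neuron spikes by time $1/\tau$ or never. It
cannot approximate the constant $3+2/\tau$ to within $1$. The condition $N\ge2$
is therefore necessary if pulses are counted, for the original range of $f$ as
well as ours.

Similarly, $N<3$ leaves no room for two non-empty hidden layers. If such layers
are wanted in the case $r<1/3$, one can pass the pulse to the output through a
chain of two neurons with excitatory connections. This uses three neurons and
one pulse, and the error is less than $\epsilon/3+3\delta<\epsilon$.

\subsection{Causality}\label{apx:causal}

Let $0\le a<1$ and $f(x)=a+1-x_1$, which takes values in $[a,\infty)$. Put
$\epsilon=(1-a)/4$ and $s=1-2\epsilon$, and consider the inputs
$x=(1,1,\dots,1)$ and $x'=(s,1,\dots,1)$. Suppose that a network approximates
$f$ with error less than $\epsilon$. Then $g(x)<a+\epsilon<s$. Neither input
produces an input spike before time $s$, so the network evolves identically on
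both until then, and $g(x')=g(x)$. This is impossible, because
$f(x')-f(x)=2\epsilon$. Hence $[1,\infty)$ cannot be replaced by $[a,\infty)$ in
Theorem~\ref{thm:main}.

\end{document}
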